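# NECESSARY AND SUFFICIENT CONDITIONS FOR ESTIMATING THE NONPARAMETRIC PART IN FIXED-DESIGN PARTIAL LINEAR HETEROSCEDASTIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when a continuous function $g$ in the fixed-design model $Y_i=X_i^T\beta+g(T_i)+\varepsilon_i$ can be estimated at all. For an arbitrary design sequence and arbitrary positive variances, we give a necessary and sufficient condition for a consistent estimator of $g(t)$ to exist under normal errors. When it holds, a weighted sum of the responses converges in mean square and almost surely for all uncorrelated errors with these variances. No single rule succeeds on all designs that satisfy the condition.

These results follow from a theory of fixed-parameter asymptotics for bounded linear functionals in normal linear models over a separable Banach space. If some estimator is consistent, or attains a given rate, at every parameter, then so does a linear one. We also obtain an information bound that linear estimators always approach arbitrarily closely. Estimators with a centred normal limit at every parameter can beat it only on a meagre set.

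**Key Words and Phrases:** Asymptotic efficiency, Baire category, consistency, fixed design, heteroscedasticity, linear estimator, partial linear model, rates of convergence.

## 1 INTRODUCTION

A semiparametric regression keeps a parametric form for the effects that are well understood and leaves the others unrestricted. The standard example is the partial linear model
$$Y_i=X_i^T\beta+g(T_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here $(X_i,T_i)\in\mathbb R^p\times[0,1]$ are fixed, $\beta$ and the continuous function $g$ are unknown, and the errors are uncorrelated with mean zero and variances $\sigma_i^2>0$. In an earnings equation, for instance, $X$ describes schooling and $g$ is the effect of experience.

Model (1) has been studied by Engle et al. (1986), Speckman (1988) and many others; see Härdle, Liang and Gao (2000). Liang, Härdle and Werwatz (1997) treated the nonparametric part under heteroscedasticity. They proved consistency, a rate and asymptotic normality for a class of estimators linear in the responses. Their design condition writes $X_i$ as a continuous function of $T_i$ plus a remainder that imitates nondegenerate noise. As is usual in this literature, $(\beta,g)$ is held fixed as $n\to\infty$. Two questions remain. What must really be assumed of the design and the variances? Could a nonlinear estimator succeed where all linear ones fail, or converge faster, or have a smaller asymptotic variance?

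In the ordinary linear model the conditions for consistency are classical (Drygas (1976), Lai, Robbins and Wei (1979)). The necessary condition of Wu (1981) says, for (1) with normal errors, that
$$\sum_i\{X_i^Tb+f(T_i)\}^2/\sigma_i^2=\infty\quad\text{whenever } f(t)\ne0. \tag{2}$$
The closest result to ours is due to Li (1984), who proved that the corresponding condition is sufficient when the parameter space is a Hilbert space.

On the second question, Ibragimov and Khas'minskii (1985), Donoho (1994) and Armstrong and Kolesár (2018) established the optimality or near optimality of linear procedures under requirements that are *uniform* over a convex class. Uniform consistency over a ball of continuous functions is typically impossible. Moreover, fixed-parameter limits can differ greatly from uniform ones (Brown, Low and Zhao (1997)), and the classical information bound need not be attainable (Ritov and Bickel (1990)).

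We answer both questions without requiring uniformity. The impossibility statements are proved for normal errors, so they apply to any estimator meant for a family of error laws containing the normal one. When the $T_i$ are distinct, $g(t)$ is consistently estimable if and only if, for every $b$ and every continuous $f$ with $f(t)\ne0$,
$$\sum_i\big(|X_i^Tb+f(T_i)|-r\big)_+^2/\sigma_i^2=\infty\quad\text{for some } r>0. \tag{3}$$
Theorem 2 also covers ties, and variances known only to lie in a compact convex set. Condition (3) is strictly stronger than (2). Between the two lie designs on which one can converge to $g(t)$ with any prescribed probability below one, although no consistent estimator exists.

Behind this criterion is a theory for bounded linear functionals on any separable Banach space. It rests on one function $\omega$, a modulus of continuity taken over balls with *arbitrary centres*.

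* The slope of $\omega$ at zero decides consistency and rates $o_P(r_n)$, for linear and nonlinear estimators alike (Theorem 1).
* Li's criterion is valid for all designs exactly when the space has finite codimension in its bidual (Theorem 3).
* The limit of $\omega$ at zero is a sharp efficiency bound (Theorems 5 and 6).

The tools have a history. The link between consistency and Baire classes goes back to Le Cam and Schwartz (1960). Vinokurov, Petunin and Plichko (1979) related the regularizability of deterministic inverse problems to norming subspaces, and Theorems 1 and 3 are statistical relatives of their result. Pfanzagl (2003) showed, under pointwise conditions, that the classical information bound holds outside a small set. Our bound can be strictly larger than the classical one.

Section 2 defines the estimator. Section 3 treats consistency and rates, and Section 4 treats limit laws and efficiency. Examples are given in Section 5 and the lemmas in the Appendix.

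## 2 THE ESTIMATOR

We use a setting that includes (1), triangular designs and correlated errors.

**Assumption 1.** $\Theta$ is a real separable Banach space. For each $n$ we observe a finite vector $Y^{(n)}=A_n\theta+\varepsilon^{(n)}$, where $A_n$ is a nonrandom bounded linear map and $\varepsilon^{(n)}$ has mean zero and positive definite covariance $\Sigma_n$. The target is $L_n\theta$, where $L_n\in\Theta^*$.

**Assumption 2.** In addition, $Y^{(n)}=(Y_1,\dots,Y_n)^T$ for a single sequence $Y_i=\ell_i(\theta)+\varepsilon_i$. Further, $\Sigma_n=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, and $L_n=L$ does not depend on $n$.

For model (1), take $\Theta=\mathbb R^p\times C[0,1]$ with $\|(b,f)\|=\max(|b|,\|f\|_\infty)$, and put
$$\ell_i(b,f)=X_i^Tb+f(T_i),\qquad L(b,f)=f(t).$$
A rate $r_n$ is studied by taking $L_n=L/r_n$.

An estimator is any measurable function of $Y^{(n)}$. The symbols $P_\theta$ and $E_\theta$ always refer to normal errors. We call $\hat L_n$ *consistent* if $\hat L_n-L_n\theta\to0$ in $P_\theta$-probability for every $\theta$.

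A linear estimator $w^TY^{(n)}$ has standard deviation and bias functional
$$s_n(w)=(w^T\Sigma_nw)^{1/2},\qquad \Delta_n(w)=w^TA_n-L_n\in\Theta^*.$$
Its mean squared error is the same for all error laws with covariance $\Sigma_n$.

Put $\|\theta\|_n=|\Sigma_n^{-1/2}A_n\theta|$. For $c\in\Theta$ and $\rho>0$, with $\sup\emptyset=-\infty$, define
$$\omega_n(c,\rho)=\sup\{L_n\theta:\ \|\theta-c\|<\rho,\ \|\theta\|_n\le1\},\qquad \omega(\rho)=\sup_{c\in\Theta}\limsup_n\omega_n(c,\rho).$$
The function $\omega$ is nonnegative and nondecreasing. Its limit and its slope at zero are
$$\omega_0=\inf_{\rho>0}\omega(\rho),\qquad \kappa=\sup_{\rho>0}\omega(\rho)/\rho .$$
The modulus of Donoho (1994) corresponds to $c=0$. The other centres are essential: for a fixed target, $\omega_n(0,\rho)\le\|L\|\rho$ even when the data carry no information.

Rescaling $\theta$ gives
$$\sup_c\limsup_n\ \sup\{L_n\theta:\|\theta-c\|<r,\ \|\theta\|_n\le R\}=R\,\omega(r/R). \tag{4}$$
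Hence $\kappa$ is the smallest number in $[0,\infty]$ with the following property. If, along a subsequence, $\theta_n$ stays in an open ball of radius $r$ and $\|\theta_n\|_n$ is bounded, then along that subsequence
$$\limsup L_n\theta_n\le\kappa r. \tag{5}$$

Fix $e_1,e_2,\dots$ in the unit ball of $\Theta$ with dense linear span, and put $|\Delta|_*=\sum_k2^{-k}|\Delta(e_k)|$. A norm-bounded sequence of functionals tends to zero at every $\theta$ if and only if it tends to zero in $|\cdot|_*$. Given $K>0$, our estimator is $w_n^TY^{(n)}$, where $w_n$ solves, to within $1/n$, the convex problem
$$\text{minimize }\ s_n(w)+|\Delta_n(w)|_*\quad\text{subject to }\ \|\Delta_n(w)\|\le K. \tag{6}$$
We set $w_n=0$ if the constraint cannot be met.

In model (1), the $e_k$ may be the coordinate vectors of $\mathbb R^p$ and the monomials. The constraint then bounds $|\sum w_iX_i|$ plus the total variation of $\sum w_i\delta_{T_i}-\delta_t$.

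## 3 CONSISTENCY AND RATES OF CONVERGENCE

**Theorem 1.** *Under Assumption 1 the following are equivalent.*

*(a) A consistent estimator exists.*

*(b) $\kappa<\infty$.*

*(c) There are linear estimators whose mean squared error tends to zero at every $\theta$.*

*If $K>2\kappa$, the optimal value in (6) tends to zero, and the estimator defined by (6) has property (c).*

**Proof.** Assume (a). The sets
$$F_N=\{\theta:\ P_\theta(|\hat L_n-L_n\theta|\le1)\ge1/2\ \text{ for all } n\ge N\}$$
cover $\Theta$, and they are closed by Lemma A.1. By Baire's theorem one of them contains an open ball, of radius $r$ say. Apply Lemma A.2 with $U_n=\hat L_n+1$, $\alpha=0$, $\gamma=1/2$ and $x=2$. It gives $R\omega(r/R)\le2$ for every $R>0$, that is,
$$\kappa\le2/r. \tag{7}$$

Now assume (b) and let $K>2\kappa$. For every $R$ we have $R\omega(1/R)\le\kappa<K/2$. By Lemma A.4, problem (6) is feasible for large $n$, and the upper limit of its value is at most $K/(2R)$. Since $R$ is arbitrary, the value tends to zero. Thus $s_n(w_n)\to0$ and the bias tends to zero at every $\theta$. This proves (c), which implies (a). ∎

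**Remark 1.** With $L_n=L/r_n$, Theorem 1 decides whether the error can be $o_P(r_n)$ at every $\theta$. The case $O_P(r_n)$ is easier and needs only the classical modulus.

Suppose $\hat L_n-L_n\theta=O_P(1)$ at every $\theta$. By Baire's theorem there are $N$, $\theta_0$ and $r\le1$ such that $P_\theta(|\hat L_n-L_n\theta|\le N)\ge0.9$ for $n\ge N$ and $\|\theta-\theta_0\|<r$. If $\|\theta\|<1$ and $\|\theta\|_n\le1$, the events belonging to $\theta_0$ and $\theta_0+r\theta$ intersect, by Lemma A.1. Hence $\omega_n(0,1)\le2N/r$. Lemma A.3 then gives weights with $s_n+\|\Delta_n\|\le2N/r$, so a linear estimator has the same rate. This argument does not use separability, and so it covers Lipschitz $g$.

We now make the criterion explicit for model (1). Define
$$q(b,f)=\inf\Big\{\|\varphi\|_\infty:\ \sum_i\{X_i^Tb+f(T_i)-\varphi(T_i)\}^2/\sigma_i^2<\infty\Big\}.$$
Here $\varphi$ ranges over *all* bounded functions on $[0,1]$, and $\inf\emptyset=\infty$. Our condition is
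$$q(b,f)>0\quad\text{for all } b\in\mathbb R^p \text{ and } f\in C[0,1] \text{ with } f(t)\neq0. \tag{C$_t$}$$
For distinct $T_i$ this is (3).

To allow for unknown variances, let $\mathcal V$ be a nonempty convex set of positive sequences, compact under coordinatewise convergence. Call the errors *admissible* if they are uncorrelated with mean zero and $E\varepsilon_i^2=O(v_i)$ for some $v\in\mathcal V$. The set $\mathcal V$ may consist of a single sequence. The choice $\{v: v_i\ge1,\ \sum_{i\le n}v_i\le2n \text{ for all } i,n\}$ admits all variance sequences with bounded averages.

**Theorem 2.** *In model (1) with continuous $g$ and any fixed design sequence, the following are equivalent.*

*(a) For each variance sequence in $\mathcal V$ there is a consistent estimator of $g(t)$, which may depend on that sequence.*

*(b) Condition (C$_t$) holds for each variance sequence in $\mathcal V$.*

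*(c) There are weights, depending only on the design sequence, $t$ and $\mathcal V$, such that $\hat g_n(t)=\sum_{i\le n}w_{ni}(t)Y_i\to g(t)$ in mean square and almost surely, for all $\beta$, $g$ and admissible errors.*

*If these statements hold for every $t\in[0,1]$, the weights can be chosen so that $\|\hat g_n-g\|_\infty\to0$ in mean square and almost surely.*

**Proof.** Clearly (c) implies (a). In Steps 1 and 2 we fix a variance sequence.

*Step 1: (a) implies (b).* By Theorem 1, $\kappa<\infty$. Let $r>q(b,f)$, and choose $\varphi$ with $\|\varphi\|_\infty<r$ for which the series defining $q$ converges. Choose a continuous $f_n$ that agrees with $\varphi$ at $T_1,\dots,T_n$ and has $\|f_n\|_\infty\le\|\varphi\|_\infty$.

The points $\theta_n=(b,f-f_n)$ stay within $r$ of $(b,f)$, and $\|\theta_n\|_n$ is bounded. By (5), $f(t)-r\le\kappa r$. Using symmetry, we obtain
$$|f(t)|\le(\kappa+1)\,q(b,f), \tag{8}$$
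which implies (C$_t$).

*Step 2: a bound for $\kappa$.* Let $J$ be a single point or $[0,1]$, and suppose (C$_t$) holds for $t\in J$. Lemma A.5 gives $M$ with $\sup_J|f|\le Mq(b,f)$ whenever $q(b,f)<\infty$.

Suppose that along a subsequence $\theta_n=(b_n,f_n)$ stays within $r$ of some $(b_0,f)$, with $\|\theta_n\|_n\le R$. Pass to a further subsequence along which $b_n\to b$ and $(f-f_n)(T_i)$ converges for each $i$. Call the limit $\varphi(T_i)$, and put $\varphi=0$ elsewhere. By Fatou's lemma,
$$\|\varphi\|_\infty\le r,\qquad \sum_i\{X_i^Tb+f(T_i)-\varphi(T_i)\}^2/\sigma_i^2\le R^2. \tag{9}$$
Thus $q(b,f)\le r$, and all the original $f_n$ satisfy $f_n(t)\le f(t)+r\le(M+1)r$. Hence $\kappa\le M+1$ for all $t\in J$.

*Step 3: (b) implies (c).* Write $\bar\kappa(v)$ for the supremum of $\kappa$ over $t\in J$ when the variance sequence is $v$. It is finite by Step 2.

Suppose $\bar\kappa(v^{(k)})\to\infty$ for some $v^{(k)}\in\mathcal V$. Then $v=\sum_k2^{-k}v^{(k)}$ belongs to $\mathcal V$ and dominates $2^{-k}v^{(k)}$. The characterization (5) gives $\bar\kappa(v)\ge\bar\kappa(v^{(k)})$ for every $k$, a contradiction. We may therefore fix $K>2\sup_{\mathcal V}\bar\kappa$.

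Fix $t\in J$. Let $W$ be the convex set of finitely supported weight sequences whose bias functional $\Delta(w)$ has norm at most $K$. Put
$$G(w,v)=\sum_iw_i^2v_i+|\Delta(w)|_* .$$
Theorem 1 gives $\inf_WG(w,v)=0$ for each $v$. By the minimax theorem of Fan (1953), the infimum over a convex set and the maximum over a compact convex set may be interchanged for a function that is convex in the first variable and concave and continuous in the second. Hence there are $w^{(k)}\in W$ with $\max_vG(w^{(k)},v)\le4^{-k}$.

The biases of these weights tend to zero at every $\theta$, and their variances are summable for all admissible errors. So $\sum_iw_i^{(k)}Y_i\to g(t)$ in mean square and almost surely. At sample size $n$, use the largest $k\le n$ for which the required observations are available, and use zero if there is none. This proves (c).

*Step 4: uniform convergence.* Take $J=[0,1]$. At stage $k$, construct $w^{(k)}$ for each of the points $0,1/k,\dots,1$, and interpolate the estimates linearly. The squared supremum of the random part has expectation $O(k4^{-k})$, which is summable.

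Every bias functional used at stage $k$ has $\|\Delta\|\le K$ and $|\Delta|_*\le4^{-k}$. The largest bias on the grid therefore tends to zero at each $\theta$. The interpolation error vanishes by uniform continuity of $g$. Choose $k$ from $n$ as before. ∎

**Corollary 1.** *Suppose the $X_i$ and $\sigma_i$ are bounded and the $T_i$ are distinct. Let $\Lambda$ be the set of limit points of $(X_i,T_i)$, and let*
$$D=\operatorname{span}\{x-x':\ (x,\tau),(x',\tau)\in\Lambda\ \text{for some }\tau\}.$$
*Then $g(t)$ is consistently estimable if and only if $(x,t)\in\Lambda$ for some $x\in D$. The estimator need not depend on the variances.*

**Proof.** If the series defining $q$ converges, then $\ell_i(b,f)-\varphi(T_i)\to0$. Conversely, we may set $\varphi(T_i)=\ell_i(b,f)$ for all large $i$. Hence
$$q(b,f)=\limsup_i|\ell_i(b,f)|=\max_{(x,\tau)\in\Lambda}|x^Tb+f(\tau)|. \tag{10}$$
This does not involve the variances, so we may use the weights for $v_i\equiv1$.

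If $q(b,f)=0$, then $b\perp D$. A point $(x,t)\in\Lambda$ with $x\in D$ then forces $f(t)=0$.

Suppose there is no such point. If no point of $\Lambda$ lies over $t$, take $b=0$ and an $f$ that vanishes on the projection of $\Lambda$ but not at $t$. Otherwise take $(x_0,t)\in\Lambda$ and $b\perp D$ with $x_0^Tb\ne0$. The formula $f(\tau)=-x^Tb$, for $(x,\tau)\in\Lambda$, defines a function with compact graph. It is therefore continuous and extends continuously to $[0,1]$. In both cases (C$_t$) fails. ∎

Thus, in the setting of the corollary with dense $T_i$, all of $g$ is estimable as soon as $p+1$ affinely independent limit points lie over a single $\tau$. The subsequences approaching them may be arbitrarily sparse.

**Remark 2.** Additive and varying-coefficient models have a similar criterion. Let the regression function be $m_\theta(z,\tau)=h_\zeta(z)+g(\tau)$, with $\theta=(\zeta,g)$. Here $z$ ranges over a compact metric space, and $\zeta\mapsto h_\zeta$ is a bounded linear map from a separable Banach space into the continuous functions. Suppose the $T_i$ are distinct and the $\sigma_i$ bounded, and let $\Lambda$ be the limit set of $(Z_i,T_i)$. Then *$L\in\Theta^*$ is consistently estimable if and only if $L\theta=\int m_\theta\,d\nu$ for a finite signed measure $\nu$ on $\Lambda$.*

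Indeed, the arguments for (8) and (10) give $|L\theta|\le(\kappa+\|L\|)\max_\Lambda|m_\theta|$ when $\kappa<\infty$. The Hahn–Banach and Riesz theorems then provide $\nu$. Conversely, let $\|m_\theta\|_\infty\le C\|\theta\|$, and let $\theta_n$ be as in (5), in a ball with centre $c$. Then $\sum_i(|\ell_i(c)|-Cr)_+^2<\infty$, so $\max_\Lambda|m_c|\le Cr$. It follows that $\kappa\le C\|\nu\|+\|L\|$.

The next result shows how far the theorem of Li (1984) extends. In the present notation his condition is
$$\sum_i\ell_i(\theta)^2/\sigma_i^2=\infty\quad\text{whenever } L\theta\ne0. \tag{11}$$

**Theorem 3.** *Under Assumption 2, let $H=\{\xi\in\Theta^{**}:\sum_i\xi(\ell_i)^2/\sigma_i^2<\infty\}$.*

*(i) $L$ is consistently estimable if and only if $|\xi(L)|\le C\operatorname{dist}(\xi,\Theta)$ on $H$ for some finite $C$.*

*(ii) For a given $\Theta$, condition (11) implies consistent estimability for all choices of $(\ell_i)$, $(\sigma_i)$ and $L$ if and only if $\dim(\Theta^{**}/\Theta)<\infty$.*

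**Proof.** (i) Suppose $\kappa<\infty$. Let $\xi\in H$ and $c\in\Theta$ with $\|\xi-c\|<r$. By Helly's lemma there is $u_n\in\Theta$ with $\|u_n\|<r$ that agrees with $\xi-c$ on $L,\ell_1,\dots,\ell_n$. Applying (5) to $c+u_n$ gives $\xi(L)\le\kappa r$. So the inequality holds with $C=\kappa$.

Conversely, take $\theta_n$ as in (5), and pass to a subsequence along which $L\theta_n$ tends to its upper limit. A weak* cluster point $\xi\in\Theta^{**}$ lies in $H$ and has distance at most $r$ from $\Theta$. Also $\xi(L)$ equals that limit. Hence $\kappa\le C$, and Theorem 1 applies.

(ii) Under (11), the map $\xi\mapsto\xi(L)$ vanishes on $H\cap\Theta$, so it factors through the image of $H$ in $\Theta^{**}/\Theta$. If this quotient has finite dimension, the induced functional is bounded and (i) applies.

Suppose the dimension is infinite. Davis and Lindenstrauss (1972) proved that $\Theta^*$ then has a subspace $\Gamma$ which separates the points of $\Theta$, but for which
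$$\|\theta\|_\Gamma=\sup\{\gamma(\theta):\gamma\in\Gamma,\ \|\gamma\|\le1\}$$
is not equivalent to $\|\theta\|$. Since $\Theta$ is separable, the unit ball of $\Gamma$ has a countable weak* dense subset. Let $\ell_i$ visit each of its elements infinitely often, and take $\sigma_i=1$. Then every $L$ satisfies (11).

If $L$ is consistently estimable, (6) exhibits it as a pointwise limit of a bounded sequence in $\Gamma$. Hence $|L\theta|\le C_L\|\theta\|_\Gamma$. If this held for every $L$, the set $\{\|\theta\|_\Gamma\le1\}$ would be weakly bounded and hence bounded, a contradiction. ∎

The weights in Theorem 2 may depend on the whole design sequence. By a *rule* we mean an estimator of $g(t)$ that at sample size $n$ uses only $(X_i,T_i,\sigma_i,Y_i)_{i\le n}$. In the next theorem the variances are counted as part of the design.

**Theorem 4.** *In model (1) with continuous $g$, the following are equivalent for any set $\mathcal D$ of designs.*

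*(a) Some rule is consistent on every design in $\mathcal D$.*

*(b) There are numbers $K_1\le K_2\le\cdots$, with $K_n$ determined by the first $n$ design points, which on every design in $\mathcal D$ are eventually constant and greater than $2\kappa$.*

*(c) Some linear rule is mean square consistent on every design in $\mathcal D$.*

*No rule is consistent on all designs satisfying (C$_t$). This remains true if we require $p=1$, $X_i\in[1,2]$ and $\sigma_i=1$, and fix any distinct $T_i$ that accumulate at $t$.*

**Proof.** Using $K=K_n$ in (6) shows that (b) implies (c), and (c) implies (a).

Assume (a). Enumerate the triples $(N_j,c_j,r_j)$ consisting of a positive integer, a point of a countable dense subset of $\Theta$ and a positive rational. Say that $j$ survives at time $n$ if the given rule satisfies
$$P_\theta(|\hat L_k-L\theta|\le1)\ge1/2\quad\text{for all } N_j\le k\le n \text{ and } \|\theta-c_j\|<r_j .$$
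This depends only on the first $n$ design points, and triples with $N_j>n$ survive trivially.

The least survivor $j_n$ is nondecreasing in $n$. On a design in $\mathcal D$, some triple survives for ever, by the proof of Theorem 1. So $j_n$ is eventually equal to some $j$ that survives for ever, and (7) gives $\kappa\le2/r_j$. Thus $K_n=\max_{i\le j_n}5/r_i$ satisfies (b).

For the last assertion, suppose (b) holds for the set $\mathcal D$ of all such designs satisfying (C$_t$). We choose the $X_i$ in stages.

At stage $k$, continue the values already chosen by an infinite sequence in $\{1,1+1/k\}$ for which $(1,t)$ and $(1+1/k,t)$ are both limit points. This design lies in $\mathcal D$ by Corollary 1. For $b=-1$ and $f\equiv1$ it has $q(b,f)=1/k$, so $\kappa\ge k-1$ by (8). Follow this continuation only until $K_n>2(k-1)$. Then append a finite stretch containing two points with $|T_i-t|<1/k$, one with $X_i=1$ and one with $X_i=2$.

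The resulting design has limit points $(1,t)$ and $(2,t)$, so it lies in $\mathcal D$. But its $K_n$ are unbounded, a contradiction. ∎

It follows that no rule has a maximal set of designs on which it is consistent. Given a rule, choose a design satisfying (C$_t$) on which it fails. Use an estimator consistent for that design as long as the observed design agrees with it, and the given rule afterwards. The new rule is consistent on a strictly larger set.

**Remark 3.** For Lipschitz $g$ the situation resembles the one in Li (1984). Let $\mathcal C$ be the compact set of $(b,f)$ for which $|b|$, $\|f\|_\infty$ and the Lipschitz constant of $f$ are at most one. If (2) holds for Lipschitz $f$, compactness gives
$$\sup\{f(t):(b,f)\in\mathcal C,\ \|(b,f)\|_n\le1\}\to0.$$
By Lemma A.3, the single rule that minimizes $s_n(w)+\sup_{\mathcal C}|\Delta_n(w)|$ to within $1/n$ is then consistent for every Lipschitz $g$.

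## 4 ASYMPTOTIC NORMALITY AND EFFICIENCY

We now identify $\omega_0$ as the best asymptotic standard deviation. A set is meagre if it is a countable union of nowhere dense sets. Its complement in $\Theta$ is then dense. We write $\Phi$ for the standard normal distribution function.

**Theorem 5.** *Let Assumption 1 hold.*

*(i) If $\omega_0<a<\infty$, there are linear estimators with standard deviation at most $a$ whose bias tends to zero at every $\theta$.*

*(ii) Let $0<\omega_0\le\infty$, $0<\alpha<1$ and $z=\Phi^{-1}(1-\alpha)$. Suppose the upper confidence bounds $U_n$ satisfy $\limsup_nP_\theta(U_n<L_n\theta)\le\alpha$ at every $\theta$. Then, for all $\theta$ outside a meagre set and all $x>0$,*
$$\liminf_nP_\theta(U_n\le L_n\theta+x)\le\Phi(x/\omega_0-z). \tag{12}$$

*(iii) Suppose $\hat L_n-L_n\theta$ converges in law to $N(0,v(\theta))$ under $P_\theta$ for every $\theta$. Then $\omega_0<\infty$, and $v(\theta)\ge\omega_0^2$ outside a meagre set. If $v$ is continuous, this holds everywhere.*

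**Proof.** (i) Choose $\rho$ with $\omega(\rho)<a$. Apply Lemma A.4 with $R=1/\rho$ and with $Ra$ in place of $a$. Use zero weights for the finitely many remaining $n$.

(ii) Take a rational $x>0$, a rational $\gamma$ with $\Phi(x/\omega_0-z)<\gamma<1$, and an integer $N$. The set
$$\{\theta:\ P_\theta(U_n\le L_n\theta+x)\ge\gamma\ \text{ for all } n\ge N\}$$
is closed by Lemma A.1. If it contained a ball, Lemma A.2 would give $R\omega_0\le x$ for all $0<R<\Phi^{-1}(\gamma)+z$. This is impossible, because $\Phi^{-1}(\gamma)+z>x/\omega_0$.

The union of these sets is therefore meagre. Outside it, (12) holds for rational $x$. It extends to all $x>0$ because the left side is monotone and the right side is continuous.

(iii) We may assume $\omega_0>0$. Apply (ii) with $\alpha=1/2$ to $U_n=\hat L_n+1/k$, and let $k\to\infty$. Outside a meagre set we obtain $P\{N(0,v(\theta))\le1\}\le\Phi(1/\omega_0)$. This gives all three assertions. ∎

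**Remark 4.** Under normal errors the estimators in (i) are exactly normal. For independent non-normal errors they are asymptotically normal under Lindeberg's condition. Their weights use $\Sigma_n$.

They also show that (12) is sharp. For $\eta>0$, the bound $U_n=w_n^TY^{(n)}+zs_n(w_n)+\eta$ has the required level. For $x>2\eta$, the left side of (12) is then at least $\Phi((x-2\eta)/a-z)$ at every $\theta$.

Theorem 5 concerns procedures that are correctly centred. For minimax mean squared error, nonlinear estimators can gain a constant factor over linear ones (Sacks and Strawderman (1982)). We show next that this gain disappears when the limit in $n$ is taken before the supremum over $\Theta$, provided the moduli converge. Let $\underline\omega(\rho)$ and $\underline\omega_0$ be defined like $\omega(\rho)$ and $\omega_0$, with $\liminf$ in place of $\limsup$.

**Theorem 6.** *Under Assumption 1, every estimator satisfies*
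$$\sup_\theta\limsup_nE_\theta(\hat L_n-L_n\theta)^2\ge\underline\omega_0^{\,2}. \tag{13}$$
*If $\underline\omega_0=\omega_0$, the infimum of the left side is $\omega_0^2$, whether taken over all estimators or over linear ones. Every subsequence of sample sizes has a further subsequence along which $\underline\omega_0=\omega_0$.*

**Proof.** Let the finite number $v$ exceed the left side of (13), and let $0<a<\underline\omega_0$. We show that $a\le\sqrt v$.

Let $F_N$ be the set on which the risk is at most $v$ for all $n\ge N$. These sets cover $\Theta$, and they are closed by Lemma A.1. By Baire's theorem, the union $O$ of their interiors is dense.

Fix an integer $M$ and $\tau\in(0,1)$. We choose points $p_0,\dots,p_M\in O$ and radii $r_j>0$ so that the open ball of radius $r_j$ about $p_j$ lies in some $F_N$. The first pair is arbitrary. Given the pairs with index below $j$, put $\rho_j=\min_{i<j}r_i/(2M)$. Since $\underline\omega(\rho_j)>a$, there are $c_j$ and, for all large $n$, points $\theta_{jn}$ with
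$$\|\theta_{jn}-c_j\|<\rho_j,\qquad \|\theta_{jn}\|_n\le1,\qquad L_n\theta_{jn}>a .$$
Choose $p_j\in O$ with $\|p_j-p_{j-1}-\tau c_j\|<\rho_j$, and then choose $r_j$.

Take one $n$ large enough for all these choices. Build a chain backwards from $p_M$ by setting $\pi_i=p_M-\tau\sum_{j>i}\theta_{jn}$. Then $\pi_M=p_M$, and for $i<M$,
$$\|\pi_i-p_i\|\le\sum_{j>i}\|p_j-p_{j-1}-\tau\theta_{jn}\|<\sum_{j>i}2\rho_j\le r_i .$$
So the risk is at most $v$ at every $\pi_i$.

Since $\|\pi_j-\pi_{j-1}\|_n\le\tau$, the likelihood ratio of $P_{\pi_j}$ to $P_{\pi_{j-1}}$ has variance at most $e^{\tau^2}-1$ under $P_{\pi_{j-1}}$. The Cauchy–Schwarz inequality gives the Chapman–Robbins bound
$$E_{\pi_j}\hat L_n-E_{\pi_{j-1}}\hat L_n\le\{v(e^{\tau^2}-1)\}^{1/2}.$$
The biases at $\pi_0$ and $\pi_M$ are at most $\sqrt v$ in absolute value. Summing over $j$, we find
$$M\tau a\le L_n\pi_M-L_n\pi_0\le2\sqrt v+M\{v(e^{\tau^2}-1)\}^{1/2}.$$
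Divide by $M\tau$, let $M\to\infty$, and then let $\tau\to0$. This proves (13). The second assertion follows from Theorem 5(i).

Finally, choose a subsequence along which $\omega_n(c,\rho)$ converges in $[-\infty,\infty]$ for all rational $\rho$ and all $c$ in a countable dense set. Every ball of radius $\rho$ lies in a ball of radius $2\rho$ centred in that set. Along the subsequence, therefore, $\omega(\rho)\le\underline\omega(2\rho)$ for rational $\rho$. ∎

Finiteness of $\kappa$ implies $\omega_0=0$. The weaker condition has its own statistical meaning.

**Corollary 2.** *Under Assumption 2, $\omega_0=0$ if and only if for every $\eta>0$ there is an estimator with $P_\theta(\hat L_n\to L\theta)\ge1-\eta$ for all $\theta$.*

**Proof.** Suppose such an estimator exists for $\eta=1/4$ and that $\omega_0>0$. Apply (12) to $U_n=\hat L_n+x/2$ with $\alpha=1/4$. It gives $3/4\le\Phi(x/\omega_0-z)$ for every $x>0$, which is false for small $x$.

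Conversely, let $\omega_0=0$ and fix $k$. Theorem 5(i) gives weights with vanishing bias whose norms in the Hilbert space $\{w:\sum w_i^2\sigma_i^2<\infty\}$ are at most $8^{-k}\sqrt\eta$. Take a weakly convergent subsequence. By Mazur's theorem, some finite convex combination of its terms beyond the $m$th is within $2^{-m}$ of the limit.

These combinations still have vanishing bias, and their random parts converge almost surely. Using them as the observations become available, we obtain estimators $Z_{kn}$ with
$$Z_{kn}\to Z_k\ \text{ almost surely},\qquad E_\theta(Z_k-L\theta)^2\le64^{-k}\eta .$$
Write $[y]_k$ for the nearest point to $y$ in $[-2^{-k},2^{-k}]$, and put
$$\hat L_n=Z_{1n}+\sum_{k\le n}[Z_{k+1,n}-Z_{kn}]_k .$$
By dominated convergence, $\hat L_n\to Z_1+\sum_k[Z_{k+1}-Z_k]_k$ almost surely. By Chebyshev's inequality, with probability at least $1-\eta$ we have $|Z_k-L\theta|\le2^{-k-1}$ for all $k$. On that event the limit telescopes to $L\theta$. ∎

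## 5 EXAMPLES

All variances in this section equal one.

**Example 1: infinite information without consistency.** In model (1), let $p=1$ and let the $T_i$ be distinct and dense. Put $X_i=1+a_i$, where $a_i\to0$ and $\sum a_i^2=\infty$. One may take $a_i=1/\log(i+1)$.

By (10), $q(b,f)=\|b+f\|_\infty$. If $\sum\ell_i(b,f)^2<\infty$, then $f\equiv-b$, so $\ell_i(b,f)=ba_i$ and $b=0$. Thus (2) holds, and any two parameter values give mutually singular laws for the whole sequence. Yet $\Lambda=\{1\}\times[0,1]$ and $D=\{0\}$. By Corollary 1, no value $g(t)$ has a consistent estimator.

On the other hand, $\omega_0=0$. Indeed, (9) with $R=1$ and $r=\rho$ gives $\|b+f\|_\infty\le\rho$ and $\sum_i(|ba_i|-2\rho)_+^2\le1$. The largest such $|b|$ tends to zero with $\rho$, and $f_n(t)\le|b|+2\rho$. By Corollary 2, convergence with any prescribed probability below one is possible.

The example also shows why the design must be fixed. Replace $a_i$ by $a_iu_i$, where the $u_i$ are independent random signs, independent of the errors. Averaged over the signs, $\hat\beta=\sum_{i\le n}a_iu_iY_i/\sum_{i\le n}a_i^2$ has mean squared error $O(1/\sum_{i\le n}a_i^2)$. Averaging $Y_i-X_i\hat\beta$ along a subsequence with $T_i\to t$ then recovers $g(t)$ in probability. Conditionally on any realization of the signs, however, no estimator is consistent for all $(\beta,g)$. This is a version of the phenomenon described by Robins and Ritov (1997).

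**Example 2: identification without informative confidence bounds.** Let $Y_i=h(Z_i)+g(T_i)+\varepsilon_i$ with $h,g\in C[0,1]$. Let the design be a dense sequence in the wedge
$$\{(z,\tau)\in[0,1]^2:\ \tau/2\le z\le2\tau\},$$
with distinct $T_i$. The target is $g(0)-g(1)$. If $h(z)+g(\tau)$ vanishes on the wedge, then $g$ is constant. So (11) holds.

Put $f(\tau)=\min\{M,\rho\log(1/\tau)\}$ and $c=(-f,f)$. The regression function of $c$ is bounded by $\rho\log2$ on the wedge. Subtract from the second component of $c$ a continuous function, with the same bound, that interpolates these values at $T_1,\dots,T_n$. The result $\theta_n$ satisfies $\|\theta_n-c\|<\rho$, $\|\theta_n\|_n=0$ and $L\theta_n\ge M-2\rho$.

Since $M$ is arbitrary, $\omega_0=\infty$. The right side of (12) is then $\alpha$ for every $x$. This is the value attained by ignoring the data and reporting $-\infty$ with probability $\alpha$ and $+\infty$ otherwise.

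**Example 3: a bound above the classical one.** In model (1), let the data come in $n$ blocks. The five design points $(X,T)$ of block $j$ are
$$(1,t),\quad(1,\tau_j),\quad(-1,\tau_j),\quad(1,\tau_j'),\quad(-1,\tau_j'').$$
All the numbers $t,\tau_j,\tau_j',\tau_j''$ are distinct, and $\tau_j'-\tau_j''\to0$. The target is $\sqrt n\,g(t)$. For fixed $(b,f)$,
$$\liminf_n n^{-1}\|(b,f)\|_n^2\ge\{b+f(t)\}^2+4b^2\ge\tfrac45f(t)^2 .$$
So the asymptotic Cramér–Rao bound along every fixed line in $\Theta$ is at most $5/4$.

The true bound is $3/2$. With $\bar Y_k$ the mean response in position $k$, the estimator $\bar Y_1-(\bar Y_2-\bar Y_3)/2$ is unbiased for $g(t)$ and has variance $3/(2n)$. By the Cauchy–Schwarz inequality, $\omega_0^2\le3/2$.

For the reverse inequality, choose a continuous $f_n$, bounded by $3$, with values $3,0,1,-1$ at $t,\tau_j,\tau_j',\tau_j''$ for $j\le n$. Then $\theta_n=(6n)^{-1/2}(-1,f_n)$ satisfies $\|\theta_n\|\to0$, $\|\theta_n\|_n=1$ and $L_n\theta_n=\sqrt{3/2}$. Hence $\underline\omega_0^{\,2}=\omega_0^2=3/2$.

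## 6 APPENDIX

Lemmas A.1 to A.4 are stated under Assumption 1.

**Lemma A.1.** *Let $U$ be a function of $Y^{(n)}$ and let $I$ be a closed set. Then $P_\theta(U-L_n\theta\in I)$ is upper semicontinuous in $\theta$, and $E_\theta(U-L_n\theta)^2$ is lower semicontinuous. If an event determined by $Y^{(n)}$ has $P_\theta$-probability at least $\gamma$ and $\|\theta'-\theta\|_n\le R$, its $P_{\theta'}$-probability is at least $\Phi(\Phi^{-1}(\gamma)-R)$.*

**Proof.** The normal density is continuous in $\theta$, both pointwise and in $L^1$, and the indicator of $I$ is upper semicontinuous. The first two assertions follow from Fatou's lemma. The last is the Neyman–Pearson lemma for two normal laws with a common covariance. ∎

**Lemma A.2.** *Let $0\le\alpha<1$, $0<\gamma<1$ and $x>0$. Suppose that*

*(i) $\limsup_nP_\theta(U_n<L_n\theta)\le\alpha$ for every $\theta$;*

*(ii) $P_\theta(U_n\le L_n\theta+x)\ge\gamma$ for all $n\ge N$ and $\|\theta-\theta_0\|<r$.*

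*Then $R\omega(r/R)\le x$ for every $R>0$ with $\Phi(\Phi^{-1}(\gamma)-R)>\alpha$.*

**Proof.** Otherwise, by (4), there are $c$ and, for infinitely many $n\ge N$, points $\theta_n$ with
$$\|\theta_n-c\|<r,\qquad\|\theta_n\|_n\le R,\qquad L_n\theta_n>x.$$
The point $\theta^*=\theta_0+c$ does not depend on $n$, while $\theta_n'=\theta^*-\theta_n$ lies in the ball of (ii).

The event $\{U_n\le L_n\theta_n'+x\}$ has probability at least $\gamma$ under $\theta_n'$, and it is contained in $\{U_n<L_n\theta^*\}$. By Lemma A.1, its probability under $\theta^*$ is at least $\Phi(\Phi^{-1}(\gamma)-R)$. This contradicts (i) at $\theta^*$. ∎

The next lemma is the standard duality of optimal recovery; compare Donoho (1994).

**Lemma A.3.** *Let $\mathcal C\subset\Theta$ be nonempty, convex and symmetric, and let $R>0$. Suppose $L_n\theta\le a$ whenever $\theta\in\mathcal C$ and $\|\theta\|_n\le R$. Then some $w$ satisfies*
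$$Rs_n(w)+\sup_{\mathcal C}|\Delta_n(w)|\le a.$$

**Proof.** Let $\mu$ be the Minkowski functional of $\mathcal C$ on its linear span. On pairs $(\theta,y)$, with $\theta$ in this span, consider the seminorm $a\max\{\mu(\theta),|y|/R\}$. By homogeneity it dominates $L_n\theta$ on the subspace $y=\Sigma_n^{-1/2}A_n\theta$.

The Hahn–Banach theorem gives a dominated extension $\lambda(\theta)+u^Ty$. Hence $\sup_{\mathcal C}|\lambda|+R|u|\le a$. For $w=\Sigma_n^{-1/2}u$ we have $s_n(w)=|u|$, and $\Delta_n(w)=-\lambda$ on $\mathcal C$. ∎

**Lemma A.4.** *If $R\omega(1/R)<a<\infty$, there are weights $w_n$ with $|\Delta_n(w_n)|_*\to0$ such that $s_n(w_n)\le a/R$ and $\|\Delta_n(w_n)\|\le2a$ for all large $n$.*

**Proof.** The convex hull $C_m$ of $\pm me_1,\dots,\pm me_m$ is compact. So $\mathcal C=C_m+\{\|\theta\|\le1/2\}$ is covered by finitely many open balls of radius one. By (4), the hypothesis of Lemma A.3 holds for all $n$ beyond some $N_m$.

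The resulting weights have $s_n\le a/R$, $\|\Delta_n\|\le2a$ and $|\Delta_n(e_k)|\le a/m$ for $k\le m$. Hence $|\Delta_n|_*\le a/m+2^{1-m}a$. Let $m$ tend to infinity sufficiently slowly with $n$. ∎

**Lemma A.5.** *In model (1), suppose (C$_t$) holds for every $t$ in a nonempty set $J$. Then there is $M<\infty$ such that $\sup_J|f|\le Mq(b,f)$ whenever $q(b,f)<\infty$.*

**Proof.** The function $q$ is a seminorm on the linear space $V=\{q<\infty\}$, which contains $\{0\}\times C[0,1]$. Let $E$ be the closed set of points all of whose neighbourhoods $U$ satisfy $\sum_{T_i\in U}\sigma_i^{-2}=\infty$. We claim that
$$q(0,f)=\max_E|f|,$$
where the maximum is zero if $E$ is empty.

If $r>\max_E|f|$, the compact set $\{|f|\ge r\}$ is covered by finitely many neighbourhoods with finite sums. Taking $\varphi$ to be $f$ truncated at $\pm r$ shows that $q(0,f)\le r$. If instead $\|\varphi\|_\infty<|f(\tau)|$ for some $\tau\in E$, then $|f-\varphi|$ is bounded away from zero near $\tau$, and the series diverges. This proves the claim. Together with (C$_t$), it shows that $J\subset E$.

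In the normed space $V/\{q=0\}$, the image $V_0$ of $\{0\}\times C[0,1]$ is isometric to $C(E)$, by the claim and Tietze's theorem. It is therefore complete, hence closed, and its codimension is at most $p$.

By (C$_t$), the map $(b,f)\mapsto f|_J$ is well defined on the quotient. Its norm on $V_0$ is at most one. A linear map that is bounded on a closed subspace of finite codimension is bounded, which proves the lemma. ∎
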